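# SHARP PATH REGULARITY OF THE FLUCTUATION FIELD OF A RANDOM SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\boldsymbol A$ be a random compact subset of a ball in $\mathbb R^d$, $d\ge2$, and let $\mathbb Z$ be the Gaussian limit of its empirical oriented distance function under IID sampling. Jankowski and Stanberry showed that $\mathbb Z$ is Hölder continuous of every order below one. We show that order one can fail, even for convex bodies with $C^\infty$ boundary. We also find the best constant $\kappa$ in the modulus of continuity $h\sqrt{2\kappa\log(1/h)}$ for several classes of sets. It is $d$ for arbitrary sets, $\gamma$ for boundaries of Minkowski dimension at most $\gamma\in[d-1,d]$, $d-1$ for Lipschitz domains, and only $(d-1)/2$ for $C^1$ domains and convex sets. For convex sets, and for boundaries with a uniform covering bound, the same constants give the exact asymptotic minimax risk of estimating increments of the mean oriented distance function over distances $h_n\to0$ with $\log(1/h_n)=o(n)$.

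*Key words and phrases.* Random closed set, oriented distance function, Lévy modulus, medial axis, minimax lower bound.

## 1. Introduction

An average of observed shapes is more useful when one knows how it varies from sample to sample. In [SJ, JS1], shapes are averaged through their oriented distance functions (ODFs) $b_A=d_A-d_{A^c}$. The expected set is $\{x:E[b_{\boldsymbol A}(x)]\le0\}$, and it is estimated by replacing $E[b_{\boldsymbol A}]$ with the mean $\bar b_n$ of $n$ IID copies. The confidence regions of [JS1] rest on the limit theorem

$$\mathbb Z_n=\sqrt n\,(\bar b_n-E[b_{\boldsymbol A}])\Rightarrow\mathbb Z,\tag{1.1}$$

where $\mathbb Z$ is a centred Gaussian field with the covariance of $b_{\boldsymbol A}$.

Proposition 4.7 of [JS1] states that $\mathbb Z$ is Hölder continuous of every order $\alpha<1$. Its authors point out that this leaves the case $\alpha=1$, and differentiability, undecided. The later version [JS2] contains the same proposition. The first derivative matters because the gradient of the mean ODF gives the normal to the expected boundary, and governs the thickness of the confidence region around it.

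This paper determines how far that proposition can be improved. Put

$$\omega(f,h)=\sup_{x,y\in\mathcal D,\ |x-y|\le h}|f(y)-f(x)|,\qquad \Lambda(h)=\frac{\omega(\mathbb Z,h)^2}{2h^2\log(1/h)},\tag{1.2}$$

where $\mathcal D$ is the observation window. If $\mathbb Z$ were Lipschitz, $\Lambda(h)$ would be $O(1/\log(1/h))$. For $d\ge2$ we obtain the following.

| Realizations of $\boldsymbol A$ | Supremum of the possible values of $\limsup_{h\to0}\Lambda(h)$ |
|---|---|
| arbitrary compact sets | $d$, attained |
| boundary of upper Minkowski dimension $\le\gamma$, where $d-1\le\gamma\le d$ | $\gamma$, attained |
| Lipschitz domains | $d-1$ |
| $C^1$ domains, $C^2$ domains, or convex sets | $(d-1)/2$, attained |
| $C^s$ domains, integer $s\ge3$ | between $(d-1)/s$ and $4d(d-1)/s$ |
| $C^\infty$ domains | $0$, but the convergence can be arbitrarily slow |

Thus the constant halves on passing from Lipschitz to $C^1$ boundaries, and a second derivative brings no further gain. No order of differentiability of the boundary makes $\mathbb Z$ Lipschitz.

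The bound $\Lambda(h)=O(1)$ is immediate from Dudley's theorem [Dud1], and the upper bound $d$ is the usual count behind Lévy's modulus [Lev]. The new content lies in the smaller constants and in the matching examples. The closest earlier example we know is due to Tian and Royset [TR]. They construct random convex functions on $\mathbb R^2$ whose subdifferentials violate the uniform law of large numbers. Example 3 uses the same device, a crease displaced by independent bits. Here the crease must be the medial axis of a smooth body, and the bits must be packed at the largest possible density. The proof that this density cannot be exceeded adapts the polytope approximations of [Dud2, BI]. Our minimax argument follows the pattern of [Kor].

Section 2 states the upper bounds, and Section 3 gives the examples. Section 4 turns them into a lower bound for all estimators. The remaining proofs are collected in the Appendix.

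### 1.1. Notation and Assumptions

Throughout, $d\ge2$, $B_r(x)$ is a closed ball, $B_r=B_r(0)$, and $\mathcal D=B_1$. Other balls reduce to this one by scaling and translation. The observed sets are nonempty compact subsets of $\mathcal D$, and random sets are written in bold. Complements are taken in $\mathbb R^d$. For sets in the interior of $\mathcal D$, which include all our examples, this gives the same ODF as in [JS1].

We use three standard facts [DZ, Sch]. The function $b_A$ is 1-Lipschitz, and $|b_A|=d_{\partial A}$. If $A$ is convex with support function $H$, then

$$b_A(x)=\max_{|u|=1}\{x\cdot u-H(u)\},\tag{1.3}$$

so that $b_A$ is convex.

A *$C^s$ domain* is a compact set which, near each boundary point, is one side of the graph of a $C^s$ function. *Lipschitz domains* are defined likewise. Let $\mathcal A(\gamma,K)$ be the class of sets whose boundary can be covered by $Kt^{-\gamma}$ balls of radius $t$, for every $t\in(0,1]$. We write $K_d$ for a sufficiently large constant depending on $d$; in particular, $\mathcal A(d,K_d)$ contains every set.

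Points are written $x=(x',x_d)$ with $x'\in\mathbb R^{d-1}$. The constant $C$ may change from line to line, but never depends on $h$ or $n$.

## 2. The Modulus of Continuity

The following theorem needs no uniformity over the realizations. For instance, their curvatures need not have any finite moment.

**Theorem 2.1.** *Almost surely $\limsup_{h\to0}\Lambda(h)\le\kappa$ in each of the following cases.*

1. *$\kappa=\gamma\in[d-1,d]$, and $\partial\boldsymbol A$ has upper Minkowski dimension at most $\gamma$ almost surely. For $\gamma=d$ this is no restriction.*
2. *$\kappa=(d-1)/2$, and almost surely $\boldsymbol A$ is convex or is a $C^1$ domain.*
3. *$\kappa=4d(d-1)/s$ for an integer $s\ge2$, and almost surely $\boldsymbol A$ is a $C^s$ domain.*

*In particular, $\Lambda(h)\to0$ almost surely for random $C^\infty$ domains.*

The constant $\kappa$ counts the places at which the slope of $b_{\boldsymbol A}$, measured over distance $h$, can fluctuate independently: there are at most about $h^{-\kappa}$ of them. A rough boundary can carry one such place in each ball of radius $h$ that it meets. For a $C^1$ boundary, the abrupt changes of slope occur on the medial axis, away from the boundary. There the distance function is semiconcave, and a displacement of size $h$ needs a patch of width $\sqrt h$.

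Differentiability almost everywhere always holds.

**Proposition 2.2.** *With probability one, $\mathbb Z$ is differentiable at Lebesgue almost every point of $\mathcal D$.*

## 3. Lower Bounds

**Theorem 3.1.** *The following random sets exist. Each assertion about $\Lambda$ holds almost surely.*

1. *For each $\gamma\in[d-1,d]$, a random element of $\mathcal A(\gamma,K_d)$ with $\Lambda(h)\to\gamma$.*
2. *For each $\delta>0$, a random Lipschitz domain with $\liminf\Lambda(h)\ge d-1-\delta$.*
3. *For each integer $s\ge2$, a random convex $C^s$ domain of positive curvature with $\liminf\Lambda(h)\ge(d-1)/s$. For $s=2$, $\Lambda(h)\to(d-1)/2$.*
4. *For each positive function $\eta$ with $\eta(h)\to0$ as $h\to0$, a random convex $C^\infty$ domain of positive curvature with $\Lambda(h)\ge\eta(h)$ for all sufficiently small $h$.*

Taking $\eta(h)=(\log(1/h))^{-1/2}$ in part 4 gives a field that is not Lipschitz, and therefore not continuously differentiable.

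The constructions share one layout. For $k\ge k_0$, with $k_0$ large, let

$$h_k=e^{-\sqrt k},\qquad Q_k=B_{1/(8k^2)}(e_1/k).$$

The balls $Q_k$ lie in $\mathbb R^d$ in Example 1 and in $\mathbb R^{d-1}$ in Examples 2 and 3. Each $Q_k$ is at distance at least $1/(4k^2)$ from the others, and $h_{k+1}/h_k\to1$.

Given signs $\sigma_{kj}=\pm1$, $1\le j\le N_k$, we build a set $A$ and fixed points with $|x_{kj}-y_{kj}|=h_k$ such that

$$b_A(y_{kj})-b_A(x_{kj})=\theta_{kj}h_k\sigma_{kj},\tag{3.1}$$

where $\theta_{kj}>0$ does not depend on the signs. In each case $b_A$ depends continuously on the sign sequence. The random set is obtained by taking independent fair signs.

EXAMPLE 1 (many flashing discs). Let $N_k=\lfloor k^{-3d}h_k^{-\gamma}\rfloor$. Choose $N_k$ points $x_{kj}$ on a grid of spacing $10h_k$, inside a cube of side $CN_k^{1/d}h_k$ centred at $e_1/k$. This side is $O(k^{-3})$, so the cube lies well inside $Q_k$. Put $y_{kj}=x_{kj}+h_ke_1$.

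Let $A$ consist of the origin and, for each $(k,j)$, a ball of radius $h_k/2$. The ball is centred at $x_{kj}$ if $\sigma_{kj}=1$ and at $y_{kj}$ otherwise, as in Example 10 of [JS1]. The ODF is $-h_k/2$ at the chosen centre and $h_k/2$ at the other point. Hence (3.1) holds with $\theta_{kj}=1$, and $\log N_k\sim\gamma\sqrt k$.

We check the covering condition at radius $t$. If $h_k\ge t$, level $k$ needs at most $CN_k(h_k/t)^{d-1}\le Ck^{-3d}t^{-\gamma}$ balls. If $h_k<t$, it needs at most $C\{1+N_k(h_k/t)^d\}\le C(1+k^{-3d}t^{-\gamma})$. All levels $k>1/t$ lie in $B_{2t}$. Summing over $k$ and using $\gamma\ge1$ gives $A\in\mathcal A(\gamma,K_d)$.

EXAMPLE 2 (randomly tilted facets). Fix $S>0$ and a Lipschitz function $\psi$ on $\mathbb R^{d-1}$ with $\psi(v)=v_1$ on $B_2$ and $\psi=0$ outside $B_3$. Pack $N_k\asymp(k^{-2}/h_k)^{d-1}$ disjoint balls $B_{3h_k}(v_{kj})$ into $Q_k$, and set

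$$U(v)=\sum_{k,j}\sigma_{kj}Sh_k\,\psi\big((v-v_{kj})/h_k\big).$$

The summands have disjoint supports, so $U$ is Lipschitz. With $a=1/(2\sqrt d)$, let

$$A=\{x:x'\in[-a,a]^{d-1},\ -a\le x_d\le U(x')\}.$$

For $k_0$ large this is a Lipschitz domain in $\mathcal D$. Within distance $2h_k$ of $(v_{kj},0)$ it coincides with the half-space $x_d\le\sigma_{kj}S\,(x'-v_{kj})\cdot e_1$.

Take $x_{kj}=(v_{kj}+h_ke_1/2,0)$ and $y_{kj}=(v_{kj}-h_ke_1/2,0)$. At these points $b_A$ equals the ODF of the half-space. Hence (3.1) holds with $\theta_{kj}=S/\sqrt{1+S^2}$, and $\log N_k\sim(d-1)\sqrt k$.

EXAMPLE 3 (smooth convex body with a random medial axis). Let $2\le s_k\le k^{1/4}$ and $w_k=kh_k^{1/s_k}$. Pack $N_k\asymp(k^{-2}/w_k)^{d-1}$ disjoint balls $B_{2w_k}(v_{kj})$ into $Q_k$, so that

$$\log N_k\sim(d-1)\sqrt k/s_k.\tag{3.2}$$

Fix a smooth $\phi$ with $\phi=1$ on $B_1$ and $\phi=0$ outside $B_2$, and put

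$$U(v)=\sum_{k,j}\sigma_{kj}\frac{h_k}2\,\phi\big((v-v_{kj})/w_k\big).$$

For an integer $m$ with $2\le m\le s_k$, level $k$ has $C^m$ norm at most $C_mh_kw_k^{-m}\le C_mk^{-2}$. The series therefore converges in $C^m$ for every integer $m\le\liminf s_k$.

Fix a small $c>0$. Take $k_0$ so large that $U$, its gradient and its Hessian all have norm at most $c$. On the unit sphere define

$$H(u)=\tfrac14+c|u'|^2+u_dU(u').$$

This function is $C^2$-close to a positive constant. It is therefore the support function of a convex body $A\subset B_{1/2}$ of positive curvature, whose boundary is $C^m$ whenever $H$ is [Sch, Section 2.5].

Write $v,h,w,\sigma$ for $v_{kj},h_k,w_k,\sigma_{kj}$. Completing the square in (1.3) gives $b_A(2cv,t)=c|v|^2-\frac14+\Psi(t)$, where

$$\Psi(t)=\max_{|u'|\le1}\Big\{\sqrt{1-|u'|^2}\,|t-U(u')|-c|u'-v|^2\Big\}.$$

Since $U(v)=\sigma h/2$ and $\nabla U(v)=0$, we have $|U(u')-\sigma h/2|\le c|u'-v|^2/2$. It follows that $\Psi(\sigma h/2)=0$.

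At $t=-\sigma h/2$, the points with $|u'-v|\ge w$ contribute at most $h-cw^2/2$. This is negative because $w^2\ge k^2h$. Thus

$$\Psi(-\sigma h/2)=\max_{|u'-v|\le w}\Big\{h\sqrt{1-|u'|^2}-c|u'-v|^2\Big\}=:\theta_{kj}h.$$

The number $\theta_{kj}$ does not involve the signs, and it lies in $[\sqrt{1-|v|^2},1]$. Hence (3.1) holds for $x_{kj}=(2cv,h/2)$ and $y_{kj}=(2cv,-h/2)$, with $\min_j\theta_{kj}\to1$.

**Remark 3.2.** The irregularity can occur on the expected boundary. In Example 3 the pairs of points converge to the origin, and $b_A(0)=-1/4$. Replace $\boldsymbol A$ by the ball $B_{1/4}(e_1/2)$ with probability $1/2$. The origin then belongs to the expected boundary. The new field is distributed as $\mathbb Z/\sqrt2$ plus an independent normal multiple of a fixed Lipschitz function. It is therefore not Lipschitz on any neighbourhood of the origin.

## 4. Estimating Slopes

One might hope that these fluctuations are a defect of the plain average, which smoothing would remove. They are not. The loss $\omega(\widehat m-E[b_{\boldsymbol A}],h)/h$ is the largest error that an estimator $\widehat m$ makes in a slope measured at resolution $h$, such as the pixel size.

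**Theorem 4.1.** *Let $\mathcal A$ be the class of convex sets, with $\kappa=(d-1)/2$, or the class $\mathcal A(\gamma,K)$, with $\kappa=\gamma\in[d-1,d]$ and $K\ge K_d$. Suppose that $h_n\to0$ and $\log(1/h_n)=o(n)$, and put*

$$r_n=h_n\sqrt{2\kappa\log(1/h_n)/n}.$$

*Then*

$$\sup_P E\big[\omega(\bar b_n-E[b_{\boldsymbol A}],h_n)\big]\le(1+o(1))\,r_n,$$

*and, for every $\delta\in(0,1)$,*

$$\inf_{\widehat m}\sup_P\ \mathrm{pr}\big\{\omega(\widehat m-E[b_{\boldsymbol A}],h_n)\ge(1-\delta)r_n\big\}\to1.$$

*Here $P$ ranges over laws on $\mathcal A$, and $\widehat m$ over $C(\mathcal D)$-valued estimators based on $n$ IID sets.*

The minimax risk is thus asymptotic to $r_n$, and the empirical ODF attains it. Consider also simultaneous confidence intervals for these increments with a common nonrandom half-width. If their coverage stays bounded away from zero uniformly over $P$, that half-width is at least $(1-o(1))r_n$.

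We have not determined the exact constant for $C^s$ domains with $s\ge3$. Theorems 2.1 and 3.1 show only that it has order $1/s$ for fixed $d$.

## Appendix

### A.1. Covering the Increments

For $x,y\in\mathcal D$ with $|x-y|\le h$, let

$$\Delta_{xy}=\{b_{\boldsymbol A}(y)-b_{\boldsymbol A}(x)\}/h\in[-1,1].$$

An *$(h,\varepsilon)$-cover* is a finite family of measurable functions of $\boldsymbol A$, with values in $[-1,1]$, whose convex hull contains a point within $L^1$ distance $\varepsilon$ of each $\Delta_{xy}$. Taking convex hulls costs nothing in the maximum of a linear process, which is why this notion yields exact constants.

The next lemma is the main step. Approximating a convex function of $d$ variables to accuracy $h$ takes about $h^{-d/2}$ points. For increments in a fixed direction, monotonicity saves one dimension. Write $D_zb(x)=b(x+z)-b(x)$.

**Lemma A.1.** *Let $f,g$ be random convex $K$-Lipschitz functions on $B_3$, taking finitely many values, with $K\ge1$. Put $b=f-g$. Let $0<|z|\le1$ and $0<\eta<1$. There is a set $Y\subset B_2$ of at most $C\eta^{-d}|z|^{-(d-1)/2}$ points such that, for each $x\in B_1$, some probability measure $\lambda$ on $Y$ satisfies*

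$$E\Big|D_zb(x)-\int D_zb\,d\lambda\Big|\le C\eta|z|.$$

*The constant $C$ depends only on $d$ and $K$.*

*Proof.* Extend $f$ and $g$ to convex $K$-Lipschitz functions on $\mathbb R^d$. Rotate so that $z=\ell e_d$ with $\ell>0$, and set

$$\delta=\eta\sqrt\ell,\qquad m=E[f+g],\qquad M(x)=\frac1\ell\int_0^\ell m(x+ue_d)\,du.$$

The function $M$ is convex and $2K$-Lipschitz. Its derivative $\partial_dM=D_zm/\ell$ is $(4K/\ell)$-Lipschitz.

For $p$ in an $\eta$-net of $[-2K,2K]$, define

$$G_p(y')=\min_{|t|\le1}\{M(y',t)-pt\},$$

and let $t_p(y')$ be a minimizer. The function $G_p$ is convex and $2K$-Lipschitz on $\mathbb R^{d-1}$. For $w$ in a $\delta$-net of $B_{2K+2}\subset\mathbb R^{d-1}$, let $y'$ minimize $G_p(y')+|y'-w|^2/2$ over $|y'|\le1$. Let $Y_p$ consist of the resulting points $(y',t_p(y'))$, and put $Y=\bigcup_pY_p$. This set has the stated size.

Now fix $x\in B_1$, and choose $p$ in the net with $|p-\partial_dM(x)|\le\eta$.

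*Step 1: choice of $\lambda$.* Take $q\in\partial G_p(x')$, so that $|q|\le2K$, and define

$$F(y')=G_p(y')-G_p(x')-q\cdot(y'-x')+|y'-x'|^2/2\ \ge0.$$

Given $|v|\le1$, choose a net point $w$ within $\delta$ of $x'+q+v$. By strong convexity, the corresponding minimizer $y'$ satisfies

$$G_p(y')+\tfrac12|y'-w|^2+\tfrac12|y'-x'|^2\le G_p(x')+\tfrac12|x'-w|^2.$$

Rearranging,

$$F(y')-v\cdot(y'-x')\le-\tfrac12|y'-x'|^2+(y'-x')\cdot(w-x'-q-v)\le\delta^2/2.$$

Apply the minimax theorem to $\int\{F(y')-v\cdot(y'-x')\}\,d\lambda$, which is affine in $\lambda$ and in $v$. It gives a probability measure $\lambda$ on $Y_p$, with barycentre $\bar y=(\bar y',\bar t)$, such that

$$\int F\,d\lambda+|\bar y'-x'|\le\delta^2/2.$$

In particular $|\bar y'-x'|\le\delta^2/2$ and $\int G_p\,d\lambda\le G_p(x')+C\delta^2$. With Jensen's inequality, this yields

$$G_p(x')-K\delta^2\le G_p(\bar y')\le M(\bar y)-p\bar t\le\int M\,d\lambda-p\bar t=\int G_p\,d\lambda\le G_p(x')+C\delta^2.\tag{A-1}$$

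*Step 2: from $\lambda$ to its barycentre.* Let

$$\Gamma(u)=\int m(y+ue_d)\,d\lambda(y)-m(\bar y+ue_d).$$

This function is nonnegative and $4K$-Lipschitz. By (A-1), its average over $[0,\ell]$ is at most $C\delta^2=C\eta^2\ell$. Hence $\Gamma\le C\eta\ell$ throughout $[0,\ell]$.

The Jensen gaps of $f$ and $g$ are separately nonnegative, and their expectations sum to $\Gamma$. Therefore

$$E\Big|\int D_zb\,d\lambda-D_zb(\bar y)\Big|\le\Gamma(0)+\Gamma(\ell)\le C\eta\ell.$$

*Step 3: from the barycentre to $x$.* Put $\tilde x=(x',\bar t)$. Then $|D_zb(\bar y)-D_zb(\tilde x)|\le2K\delta^2$.

The convex function $\varphi(t)=M(x',t)-pt$ has $|\varphi'(x_d)|\le\eta$. By (A-1), it also satisfies $\varphi(\bar t)\le\min_{[-1,1]}\varphi+C\delta^2$.

Suppose that $\bar t>x_d$ and that $a=\varphi'(\bar t)-\eta$ is positive. The Lipschitz bound on $\varphi'$ gives $\bar t-a\ell/(4K)\ge x_d$ and

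$$\varphi(\bar t)-\varphi\big(\bar t-a\ell/(4K)\big)\ge a^2\ell/(8K).$$

Thus $a\le C\eta$. The case $\bar t<x_d$ is symmetric. Since $\varphi'$ is nondecreasing, in all cases $|\varphi'(\bar t)-\varphi'(x_d)|\le C\eta$.

Finally, $D_zf$ and $D_zg$ are both nondecreasing in the last coordinate. Hence

$$E|D_zb(\tilde x)-D_zb(x)|\le|D_zm(\tilde x)-D_zm(x)|=\ell\,|\varphi'(\bar t)-\varphi'(x_d)|\le C\eta\ell.$$

Adding the three errors completes the proof. □

Suppose in addition that $b$ is 1-Lipschitz on $B_3$, and let $h\le1$. Apply the lemma to each nonzero $z$ in a maximal $\eta h$-separated subset of $B_h$ containing the origin. For $\eta$ small in terms of $\varepsilon$, the variables $D_zb(y)/h$, together with zero, form

$$\text{an }(h,\varepsilon)\text{-cover for the increments of }b,\text{ of size at most }C_{d,K,\varepsilon}\,h^{-(d-1)/2}.\tag{A-2}$$

We need two further classes of sets, both increasing in $K$.

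Let $\mathcal C(K,\varepsilon)$ consist of the sets for which $b_A-(f-g)$ is $\varepsilon$-Lipschitz on $B_3$, for some convex $K$-Lipschitz functions $f$ and $g$.

Call the image of $[0,1]^{d-1}$ under a polynomial map of degree less than $s$ a *patch*. Let $\mathcal S(s,K,\varepsilon)$ consist of the sets with the following two properties.

- For every $\tau\in(0,1]$, $\partial A$ is within Hausdorff distance $\tau$ of a union of at most $K\tau^{-(d-1)/s}$ patches.
- On every ball of radius $1/K$ that meets $\partial A$, the function $b_A$ is $C^1$ and its gradient has oscillation at most $\varepsilon$.

**Lemma A.2.** *Fix $\varepsilon>0$. Every convex set belongs to $\mathcal C(1,\varepsilon)$. Every $C^1$ domain belongs to some $\mathcal C(K,\varepsilon)$. For $s\ge2$, every $C^s$ domain belongs to some $\mathcal S(s,K,\varepsilon)$.*

*Proof.* The first statement follows from (1.3).

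For the third, cover $\partial A$ by finitely many $C^s$ images of a cube lying in $\partial A$. Subdivide these and apply Taylor's theorem to obtain the patches. The gradient condition holds because $b_A$ is $C^2$ near $\partial A$ [GT, Lemma 14.16].

Now let $A$ be a $C^1$ domain. Extend its outer normal to a bounded, uniformly continuous vector field $\nu$. For almost every $x$, the gradient $\nabla b_A(x)$ is the outer normal at the nearest boundary point. Hence there is $t>0$ with $|\nabla b_A-\nu|\le\varepsilon/3$ almost everywhere on $\{|b_A|\le2t\}$.

Let $\chi$ be the odd function whose derivative equals one on $[0,t]$, decreases linearly to zero on $[t,2t]$, and vanishes afterwards. Almost everywhere, $\nabla(\chi\circ b_A)$ is within $\varepsilon/3$ of the uniformly continuous field $\chi'(b_A)\nu$. A sufficiently fine mollification of $\chi\circ b_A$ therefore differs from it by an $\varepsilon$-Lipschitz function. Being smooth, this mollification is a difference of convex Lipschitz functions on $B_3$.

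Put $\xi(r)=r-\chi(r)$ for $r\ge0$. Then

$$b_A-\chi\circ b_A=\xi\circ d_A-\xi\circ d_{A^c}.$$

For any nonempty set $V$, we have $\xi(d_V(x))=\inf_{a\in V}\xi(|x-a|)$. Each function in this infimum is $C^{1,1}$, with Hessian at most $I/t$. Thus $|x|^2/(2t)-\xi(d_V(x))$ is convex, as in the usual proof that distance functions are semiconcave [CS]. So $b_A-\chi\circ b_A$ is also a difference of convex Lipschitz functions on $B_3$. □

**Lemma A.3.** *Let $0<\varepsilon<1$, and let $(\mathcal A,\kappa)$ be one of*

$$\big(\mathcal C(K,\varepsilon),\tfrac{d-1}2\big),\qquad\big(\mathcal A(\gamma,K),\gamma\big)\text{ with }d-1\le\gamma\le d,\qquad\big(\mathcal S(s,K,\varepsilon),\tfrac{4d(d-1)}s\big).$$

*Suppose that, with probability at least $1-\varepsilon$, $b_{\boldsymbol A}$ lies in the closure of $\{b_A:A\in\mathcal A\}$ in $C(\mathcal D)$. Then for all small $h$ there is an $(h,11\varepsilon)$-cover of size at most $Ch^{-\kappa-\varepsilon}$. The constant and the range of $h$ do not depend on the law of $\boldsymbol A$.*

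*Proof.* By the Arzelà–Ascoli theorem, the ODFs of $\mathcal A$ have a finite $\varepsilon h$-net. Replace $b_{\boldsymbol A}$ by the nearest element of the net, breaking ties in a fixed order. This changes each $\Delta_{xy}$ by at most $4\varepsilon$ in $L^1$. It therefore suffices to find an $(h,7\varepsilon)$-cover for each finitely supported law on $\mathcal A$.

*The class $\mathcal C(K,\varepsilon)$.* The function $(f-g)/(1+\varepsilon)$ is 1-Lipschitz and differs from $b_A$ by a $2\varepsilon$-Lipschitz function. Apply (A-2) to it.

*The class $\mathcal A(\gamma,K)$.* For a dyadic cube of side $\ell\le1$ and centre $a$, put $r=\sqrt d\,\ell$. Call the cube *exposed* if

$$\mathrm{pr}\{\partial\boldsymbol A\cap B_{4r}(a)\ne\emptyset\}>\varepsilon.$$

Each realization of the boundary meets at most $C\ell^{-\gamma}$ of the balls $B_{4r}(a)$. Hence at most $C\ell^{-\gamma}/\varepsilon$ cubes of side $\ell$ are exposed.

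Start with the unit cubes meeting $\mathcal D$, and repeatedly subdivide every exposed cube of side at least $2h$. There are at most $C\ell^{-\gamma}$ terminal cubes of side $\ell$. We cover the increments $\Delta_{xy}$ with $x$ in each terminal cube separately.

If $\ell<2h$, an $(\varepsilon h/2)$-net of the pairs $(x,y)$ gives a cover of bounded size.

Otherwise the cube is not exposed. On the event that $\partial\boldsymbol A$ misses $B_{4r}(a)$, we have $b_{\boldsymbol A}=\pm d_{\partial\boldsymbol A}$ on that ball, with a constant sign. Moreover,

$$\frac{|x-a|^2}{2r}-d_{\partial\boldsymbol A}(x)=\sup_{y\in\partial\boldsymbol A}\Big\{\frac{|x-a|^2}{2r}-|x-y|\Big\}$$

is convex and 4-Lipschitz on $B_{3r}(a)$, since there $|x-y|\ge r$. Off this event, replace $b_{\boldsymbol A}$ by zero, at a cost of at most $\varepsilon$ in $L^1$. After rescaling, (A-2) gives a cover of size $C(\ell/h)^{(d-1)/2}$.

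As $\gamma>(d-1)/2$, the total size is at most

$$C\sum_{\text{dyadic }\ell\ge h}\ell^{-\gamma}(\ell/h)^{(d-1)/2}\le Ch^{-\gamma}.$$

*The class $\mathcal S(s,K,\varepsilon)$.* Let $h\le1/(2K)$, and cover $\mathcal D$ by boundedly many balls of radius $1/(2K)$. Consider the pairs with $x$ in one of these balls, and let $B$ be the concentric ball of radius $1/K$. For each $A$ we approximate $\Delta_{xy}$, to within $2\varepsilon$, by a function $\widetilde\Delta_{xy}$.

If $B$ meets $\partial A$, the gradient condition lets us take $\widetilde\Delta_{xy}$ linear in $y-x$. Otherwise $b_A$ has constant sign on $B$, and we take

$$\widetilde\Delta_{xy}=\pm\{\min_id_{S_i}(y)-\min_id_{S_i}(x)\}/h,$$

where the $S_i$ are at most $J=Ch^{-(d-1)/s}$ patches approximating $\partial A$ to accuracy $\varepsilon h$.

Give the pair $(x,y)$ the label $\lfloor\widetilde\Delta_{xy}/\varepsilon\rfloor$. This label is determined by at most $CJ^2$ inequalities, each of which is linear or compares some $d_{S_i}(y)-d_{S_j}(x)$ with a constant.

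We use two facts from [BPR]. By the Tarski–Seidenberg theorem, each such inequality is a Boolean combination of boundedly many polynomial sign conditions of bounded degree in $(x,y)\in\mathbb R^{2d}$. Also, $m$ polynomials of bounded degree on $\mathbb R^{2d}$ realize at most $(Cm)^{2d}$ sign patterns. Thus any $k$ sets produce at most $(CkJ^2)^{2d}$ different vectors of labels.

We finish with Dudley's packing argument [Dud3]. Suppose that $R\ge2$ increments are pairwise more than $7\varepsilon$ apart in $L^1$. Equal labels force two increments to differ by at most $5\varepsilon$, so any two of the $R$ increments have different labels with probability at least $\varepsilon$.

By a union bound, $k=\lceil2\varepsilon^{-1}\log R\rceil$ independent sets distinguish all of them with positive probability. Hence $R\le(CJ^2\log R)^{2d}$, which gives $R\le Ch^{-4d(d-1)/s-\varepsilon}$. A maximal separated family is the required cover. □

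### A.2. Proofs

Write $\mathbb Z_\infty=\mathbb Z$ and $L=\log(1/h)$.

**Lemma A.4.** *If $h\le1/2$ and there is an $(h,\varepsilon)$-cover of size $N$, then for $1\le n\le\infty$,*

$$E[\omega(\mathbb Z_n,h)]/h\le\sqrt{2\log(2N)}+C\big(\sqrt{\varepsilon L}+h\sqrt L+L/\sqrt n\big),$$

*where $C$ depends only on $d$.*

*Proof.* By Hoeffding's lemma, $\mathbb Z_n(y)-\mathbb Z_n(x)$ is sub-Gaussian with variance parameter $|x-y|^2$. Dudley's bound [VW, Corollary 2.2.8] gives $E[\omega(\mathbb Z_n,h^2)]\le Ch^2\sqrt L$. We may therefore restrict attention to an $h^2$-net of the admissible pairs, of size at most $Ch^{-4d}$.

For each pair in the net, write $\Delta_{xy}$ as a convex combination of elements of the cover plus a remainder $R_{xy}$. Then $|R_{xy}|\le2$ and $E[R_{xy}^2]\le2\varepsilon$. Apply the empirical process to this decomposition, or its Gaussian limit if $n=\infty$.

By linearity, the convex combinations contribute at most the maximum absolute value of $N$ sub-Gaussian variables with variance parameter one. Its expectation is at most $\sqrt{2\log(2N)}$.

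The remainders contribute at most $C(\sqrt{\varepsilon L}+L/\sqrt n)$. For finite $n$ this is Bernstein's maximal inequality [Vaa, Lemma 19.33], and for $n=\infty$ it is the Gaussian maximal inequality. □

*Proof of Theorem 2.1.* Fix $\varepsilon>0$. In case 1, every realization lies in $\mathcal A(\min\{\gamma+\varepsilon,d\},K)$ for some $K$. In cases 2 and 3, Lemma A.2 places every realization in $\mathcal C(K,\varepsilon)$ or $\mathcal S(s,K,\varepsilon)$ for some $K$.

These classes increase with $K$, so Lemma A.3 applies when $K$ is large. Combining it with Lemma A.4 and letting $\varepsilon\to0$, we get

$$\limsup_{h\to0}\frac{E[\omega(\mathbb Z,h)]}{h\sqrt{2L}}\le\sqrt\kappa.$$

The variable $\omega(\mathbb Z,h)/h$ is a supremum of centred Gaussian variables of variance at most one. By Borell's inequality, it exceeds its mean by $\delta\sqrt L$ with probability at most $e^{-\delta^2L/2}$. For each $\delta>0$, these probabilities are summable along $h_k=e^{-\sqrt k}$.

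The Borel–Cantelli lemma gives the result along this sequence. Monotonicity of $\omega$ and $h_{k+1}/h_k\to1$ extend it to all $h$. For $C^\infty$ domains, let $s\to\infty$ in case 3. □

*Proof of Proposition 2.2.* Fix $p>d$. Each difference quotient of $\mathbb Z$ is centred normal with variance at most one. Therefore

$$E\sum_{i=1}^d\int_{B_{1-h}}\Big|\frac{\mathbb Z(x+he_i)-\mathbb Z(x)}h\Big|^p\,dx\le C.$$

By Fatou's lemma, almost surely these sums remain bounded along some sequence $h\to0$. Hence $\mathbb Z$ is locally in $W^{1,p}$. Continuous $W^{1,p}$ functions with $p>d$ are differentiable almost everywhere [EG, Section 6.2]. □

*Proof of Theorem 3.1.* By (3.1), the variables

$$g_{kj}=\{\mathbb Z(y_{kj})-\mathbb Z(x_{kj})\}/(\theta_{kj}h_k)$$

are jointly Gaussian with identity covariance. For fixed $\delta\in(0,1)$ and large $k$,

$$\mathrm{pr}\Big\{\max_jg_{kj}\le\sqrt{2(1-\delta)\log N_k}\Big\}\le\exp(-N_k^{\delta/2}).$$

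In all three examples $\log N_k\ge k^{1/4}/2$ eventually, so these probabilities are summable. Thus, almost surely and uniformly for $h_k\le h<h_{k-1}$,

$$\Lambda(h)\ge(1-o(1))\,\big(\min_j\theta_{kj}\big)^2\,\frac{\log N_k}{\sqrt k}.$$

Part 1 follows from Example 1, and part 2 from Example 2 with $S$ large. Part 3 follows from Example 3 with $s_k=s$ and (3.2). Theorem 2.1 supplies the matching upper limits in part 1 and, for $s=2$, in part 3.

For part 4, take

$$s_k=\min\Big\{k^{1/4},\ \big(2\sup_{h\le h_{k-1}}\eta(h)\big)^{-1}\Big\}.$$

Then $s_k\to\infty$, so the bodies are $C^\infty$. Also $(d-1)/s_k\ge2\eta(h)$ for $h\le h_{k-1}$, which gives the claim. □

*Proof of Theorem 4.1.* Every convex set lies in $\mathcal C(1,\varepsilon)$, and the constants in Lemma A.3 are uniform over laws. Since $L/\sqrt n=o(\sqrt L)$, Lemma A.4 gives the upper bound on letting $n\to\infty$ and then $\varepsilon\to0$.

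For the lower bound, use Example 3 with $s_k=2$ for convex sets, and Example 1 for $\mathcal A(\gamma,K)$. Choose $k$ with $h_k\le h_n<h_{k-1}$. Then $h_k\sim h_n$, $\min_j\theta_{kj}\to1$, and $N=N_k$ satisfies $\log N\sim\kappa\log(1/h_n)$. Put

$$\mu=(1-\delta/2)\sqrt{2\log N/n},$$

so that $\mu\to0$ and $n\mu^2\to\infty$.

Draw $\tau_1,\dots,\tau_N$ as independent fair signs. Given these, keep the $\sigma$'s independent, let $E[\sigma_{kj}]=\tau_j\mu$ at level $k$, and leave all other levels fair. By (3.1), the mean ODF has increment $\theta_{kj}h_k\mu\tau_j$ from $x_{kj}$ to $y_{kj}$.

For large $n$, each of these increments exceeds $(1-\delta)r_n$ in absolute value. An estimator with loss below $(1-\delta)r_n$ therefore identifies every $\tau_j$.

Suppose that all the signs of all $n$ sets are revealed, which can only help. The posterior distribution of $\tau$ is a product measure, so the best rule takes a majority vote in each coordinate. It succeeds in all coordinates with probability at most $(1-\pi_n)^N$. Here $\pi_n=\mathrm{pr}_\mu(T_n<0)$, where $T_n$ is a sum of $n$ independent signs of mean $\mu$.

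The likelihood ratio with respect to fair signs is $(1-\mu^2)^{n/2}\{(1+\mu)/(1-\mu)\}^{T_n/2}$. Under fair signs, the event $-\sqrt n\le T_n<0$ has probability bounded away from zero. Restricting to this event gives

$$\pi_n\ge\exp\{-(1+o(1))\,n\mu^2/2\}=N^{-(1-\delta/2)^2+o(1)}.$$

Hence $N\pi_n\to\infty$, and the success probability averaged over $\tau$ tends to zero, uniformly over estimators. This proves the lower bound. □

## References

[BI] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[BPR] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[CS] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[Dud1] R. M. Dudley. Sample functions of the Gaussian process. *Ann. Probab.*, 1:66–103, 1973.

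[Dud2] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[Dud3] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6:899–929, 1978.

[DZ] M. C. Delfour and J.-P. Zolésio. Shape analysis via oriented distance functions. *J. Funct. Anal.*, 123:129–201, 1994.

[EG] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[GT] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.

[JS1] H. K. Jankowski and L. I. Stanberry. Confidence sets in boundary and set estimation. Preprint, March 2009.

[JS2] H. K. Jankowski and L. I. Stanberry. Confidence regions for means of random sets using oriented distance functions. arXiv:0903.1869, version of February 2011.

[Kor] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

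[Lev] P. Lévy. *Théorie de l'addition des variables aléatoires*. Gauthier-Villars, 1937.

[Sch] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[SJ] L. I. Stanberry and H. K. Jankowski. Expectations of random sets and their boundaries using oriented distance functions. arXiv:0903.1846, 2009.

[TR] L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv preprint, 2025.

[Vaa] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[VW] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
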